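\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}

\title{Lower Bounds for Exact Jacobian Type SDP Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S\subset\R^n$ be defined by polynomial constraints. Nie's Jacobian SDP relaxation minimizes a polynomial $f$ on $S$ by adding equations that hold at the minimizers and use no new variables. It is exact at a finite order if $S$ is nonsingular and the minimum is attained. This paper gives lower bounds for all relaxations of this kind. We allow any equations in $x$ that hold at global minimizers and whose coefficients are polynomials in the coefficients of $f$.

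First, for even $n\ge 8$, we construct a nonconvex quadratic program with $n+3$ linear and convex quadratic constraints. Its feasible set is compact and strictly feasible, but singular. For this program every such relaxation is inexact at all orders below $2^{n/2}/96$, while the KKT relaxation with nonnegative multipliers is exact at order $3$. Then we prove that, on a nonsingular set of dimension $\kappa\ge3$, the least number of equations linear in $f$ that give exactness for all objectives attaining their minimum is $\kappa$. Finally, for one equality constraint and $n\ge4$, we show that Nie's $2n-3$ equations are optimal among constant linear combinations of Jacobian minors, up to an additive term $6\log_2 n$. They are exactly optimal if $n-1$ is a power of two.
\end{abstract}

\section{Introduction}

Consider the problem of computing
\begin{equation}\label{pop}
f_{min}=\min_{x\in S}f(x),\qquad
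S=\{x\in\R^n:\ h_1=\cdots=h_{m_1}=0,\ g_1\ge0,\ldots,g_{m_2}\ge0\},
\end{equation}
where $f,h_i,g_j$ are polynomials. Lasserre \cite{Las} bounds $f_{min}$ from below by semidefinite programming (SDP) relaxations of increasing order $N$, built from sums of squares (SOS). In dimension three or more, a nonnegative polynomial need not have the required SOS representation \cite{Sch00}, and the bounds may never reach $f_{min}$.

One remedy is to add optimality conditions. Gradient equations were used in \cite{NDS}. The Karush--Kuhn--Tucker (KKT) equations were used in \cite{DNP}, with a new variable for each multiplier. Nie \cite{Nie} removed these variables by using minors of the Jacobian of $f,h_i,g_j$. He proved that his relaxation is exact for large $N$ if $S$ is nonsingular and $f_{min}$ is attained. His paper raises two further issues.
\begin{itemize}
\item Can singular feasible sets be handled efficiently \cite[Section~6]{Nie}?
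\item How few equations are needed \cite[Section~2]{Nie}? He describes each rank condition by the equations of Bruns and Vetter \cite{BV}, whose number is minimal over $\C$ \cite{BS}. The total is still exponential in $m_2$.
\end{itemize}

Later work gave positive results. Guo, Wang and Zhou \cite{GWZ} allowed finitely many singular points. Abril Bucero and Mourrain \cite{AM} showed that only real points matter, and treated singular points recursively. Mai and Magron \cite{MM} handled all singularities by decomposing $S$ and solving a relaxation with multipliers on each piece. The order bounds in \cite{Mai,MM} are towers of exponentials. For nonsingular constraints, Nie \cite{NieLME} expressed the multipliers as polynomials in $x$, which needs $n+m_2$ equations. The lower bounds we know of concern a given system of equations and inequalities. Examples are the exponential bound of \cite{GV} for Positivstellensatz refutations and the failures of finite convergence in \cite{LV}. They leave open whether better chosen equations would help.

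\bigskip\noindent{\bf Contributions}\quad
We call a polynomial equation in $x$ an \emph{optimality equation} if it depends polynomially on the coefficients of $f$ and always holds at global minimizers. We prove the following.
\begin{itemize}
\item Singularities cannot be handled efficiently by adding optimality equations. On an explicit convex set defined by quadratics, a quadratic objective needs order $2^{\Omega(n)}$ even if \emph{all} optimality equations are added. Equations of degree less than $2^{n/2}/24$ in $f$, such as Nie's, fail at every order. With nonnegative multipliers, order $3$ suffices (Theorem~\ref{thm:order}).
\item Suppose $S$ is nonsingular and $n-m_1\ge3$. Then $n-m_1$ equations linear in $f$ are necessary and sufficient for exactness on all objectives attaining their minimum, whatever $m_2$ is (Theorem~\ref{thm:count}).
\item For one equality constraint and $n\ge4$, the least number of constant combinations of Jacobian minors giving exactness lies between $2n-6\log_2n$ and Nie's $2n-3$. It is $2n-3$ if $n=2^s+1$ (Theorem~\ref{thm:minors}).
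\end{itemize}
The lower bounds hold for the moment relaxation with all products of the $g_j$, hence also for the weaker versions. They do not cover added inequalities.

Several ingredients are classical. We use the forms of Horn \cite{HN} and Robinson, and Hilbert's nine point argument (see \cite{Rez}). The singularity behind Theorem~\ref{thm:order} is a high degree relative of Whitney's four lines with varying cross ratio \cite{Whi2}, which obstruct tangent vector fields (cf.\ \cite{Sai}). We encode it by repeated squaring, a device also used in \cite{GV}.

Section~\ref{sec:main} defines the relaxations and states the main theorems, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:var} treats two variations, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} discusses the scope of the results. The appendix lists the known facts that we use.

\bigskip\noindent{\bf Notations}\quad
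We write $\R[x]_{\le d}$ for the real polynomials of degree at most $d$, $e_i$ for the unit vectors, $\one$ for the all ones vector, and $\|\cdot\|$ for the Euclidean norm. For $\nu\in\{0,1\}^{m_2}$, let $g_\nu=\prod_j g_j^{\nu_j}$. We call $S$ \emph{nonsingular} if, at every point of $S$, the gradients of the $h_i$ and of the active $g_j$ are linearly independent. This is implied by Assumption~2.2 of \cite{Nie}.

\section{Optimality equations and their lower bounds}\label{sec:main}

\subsection{The relaxations}

Let $d\ge2$ be even. An \emph{optimality equation for $(S,d)$} is a polynomial $T(x;f)$, in $x$ and in the coefficients of $f\in\R[x]_{\le d}$, such that
\[
T(u;f)=0\quad\text{whenever $u$ is a global minimizer of $f$ on $S$.}
\]
Its \emph{$f$-degree} is its degree in the coefficients of $f$. The dependence on $h,g$ is unrestricted, and $T$ may involve derivatives of $f$ of any order. By the Fritz John conditions, the equations of \cite{Nie} are optimality equations of $f$-degree at most one, for every $S$ and $d$.

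Let $\T$ be a family of optimality equations, finite or not, and let $2N\ge\deg f$. Let $I^{(N)}$ be the span of the products $p\varphi$ of degree at most $2N$, where $p\in\R[x]$ and $\varphi$ is some $h_i$ or some $T(\cdot\,;f)$ with $T\in\T$. Let $P^{(N)}$ consist of the sums $\sum_\nu\sigma_\nu g_\nu$ with $\sigma_\nu$ SOS and $\deg(\sigma_\nu g_\nu)\le2N$. The moment and SOS relaxations of order $N$ have the values
\begin{align*}
f_N^{(1)}&=\inf\{L(f):\ L\in(\R[x]_{\le2N})^*,\ L(1)=1,\ L\ge0\text{ on }I^{(N)}+P^{(N)}\},\\
f_N^{(2)}&=\sup\{\gamma:\ f-\gamma\in I^{(N)}+P^{(N)}\}.
\end{align*}
If $f_{min}$ is attained, then $f_N^{(2)}\le f_N^{(1)}\le f_{min}$. We say that $\T$ is \emph{exact for $f$} if these three numbers are equal for all large $N$.

\subsection{The relaxation order}

Let $k\ge1$ and $n=2k+6$. Write $x=(v,a,b,c)\in\R^5\times\R^k\times\R^k\times\R$, and put
\[
t=v_1+\cdots+v_5,\qquad z=v_1-v_2,\qquad w=v_3-v_4 .
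\]
Define $2k+2$ concave quadratics, where $2\le i\le k$:
\begin{equation}\label{q}
\begin{array}{lll}
q_1=a_1-z^2-w^2,& q_i=a_i-a_{i-1}^2,& q_+=c-(t+a_k)^2,\\
q_{k+1}=b_1-z^2,& q_{k+i}=b_i-b_{i-1}^2,& q_-=c-(t-a_k)^2-4b_k .
\end{array}
\end{equation}
Let $S_k$ be defined by the $n+3$ inequalities
\[
v_1,\ldots,v_5\ge0,\qquad \tfrac12-t\ge0,\qquad 5-c\ge0,\qquad q\ge0\ \text{ for every $q$ in \eqref{q}}.
\]
This set is convex and compact. All the inequalities are strict at $v=\one/20$, $a=b=\one/2$, $c=4$. The objective is the Horn form
\begin{equation}\label{horn}
f=t^2-4(v_1v_2+v_2v_3+v_3v_4+v_4v_5+v_5v_1).
\end{equation}
Its minimum on $S_k$ is $0$, by \eqref{parrilo}.

\begin{theorem}\label{thm:order}
Let $f$ be as in \eqref{horn}, and let $\T$ be any family of optimality equations for $(S_k,2)$.
\begin{itemize}
\item[(i)] If $1\le N<2^k/12=2^{n/2}/96$, then $f_N^{(1)}<f_{min}$.
\item[(ii)] If all members of $\T$ have $f$-degree less than $2^k/3$, then $f_N^{(1)}<f_{min}$ for every $N$.
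\item[(iii)] Consider instead the problem in $(x,\mu)$ with the constraints
\begin{equation}\label{kkt}
\nabla f=\sum_j\mu_j\nabla g_j,\qquad \mu_jg_j=0,\qquad g_j\ge0,\qquad \mu_j\ge0 .
\end{equation}
Its moment and SOS relaxations of order $3$, with products of the inequalities, both have the value $f_{min}$.
\end{itemize}
\end{theorem}

So an exact relaxation by optimality equations needs a moment matrix of size $\binom{n+N}{n}=2^{\Omega(n^2)}$, whereas the SDP in (iii) has polynomial size. Theorem~\ref{thm:finite} shows that a suitable $\T$ is exact at some finite order.

\subsection{The number of equations}

\begin{theorem}\label{thm:count}
Suppose $S$ is nonempty and nonsingular, and let $\kappa=n-m_1$.
\begin{itemize}
\item[(i)] There are polynomial vector fields $X_1,\ldots,X_\kappa$ such that the $X_i^T\nabla f$ are optimality equations for every $d$, and are exact for every $f$ attaining its minimum on $S$.
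\item[(ii)] Let $\kappa\ge3$, and let $\T$ consist of fewer than $\kappa$ optimality equations for $(S,6)$ of $f$-degree at most one. Then there is a sextic $f$, with a unique global minimizer on $S$, such that $f_N^{(1)}<f_{min}$ for all $N\ge3$.
\end{itemize}
\end{theorem}

\section{Proofs of the bounds}\label{sec:proof}

We begin with three general lemmas. The first is known \cite{NieRV,AM}, and we include the short proof.

\begin{lem}\label{lem:finite}
Suppose $\T$ is finite, $f_{min}$ is attained, and $f$ takes finitely many values on
$W=\{x\in S: T(x;f)=0\ \forall\, T\in\T\}$. Then $\T$ is exact for $f$.
\end{lem}
\begin{proof}
Let $y_i\ge f_{min}$ be these values, and let $\ell_i$ be the Lagrange interpolation polynomials for the nodes $y_i$. The polynomial $p=f-f_{min}-\sum_i(y_i-f_{min})\ell_i(f)^2$ vanishes on $W$. By the Positivstellensatz, $-p^{2j}\in I^{(N)}+P^{(N)}$ for some $j\ge1$ and $N$. For $\epsilon>0$,
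\[
p+\epsilon=\epsilon\big(1+p/\epsilon+(p/\epsilon)^{2j}\big)-\epsilon^{1-2j}p^{2j}.
\]
The univariate polynomial $1+y+y^{2j}$ is nonnegative, hence SOS. So $f-f_{min}+\epsilon\in I^{(N)}+P^{(N)}$, with $N$ independent of $\epsilon$.
\end{proof}

\begin{lem}\label{lem:gap}
Let $\Gamma\subset S$ be a nonempty compact set on which all elements of $I^{(N)}$ vanish. If no element of $P^{(N)}$ agrees with $f-f_{min}$ on $\Gamma$, then $f_N^{(1)}<f_{min}$.
\end{lem}
\begin{proof}
Let $\mathcal V$ and $\mathcal K$ be the sets of restrictions to $\Gamma$ of $\R[x]_{\le2N}$ and $P^{(N)}$. Every element of $\mathcal K$ is a sum of a fixed number of squares of functions from the finite dimensional spaces $\{\sqrt{g_\nu}\,p|_\Gamma:\deg(g_\nu p^2)\le2N\}$. Along a convergent sequence in $\mathcal K$ these functions are uniformly bounded, so they converge along a subsequence. Thus the cone $\mathcal K$ is closed.

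Hence some $L\in\mathcal V^*$ is nonnegative on $\mathcal K$ and negative at $f-f_{min}$. Add a small positive multiple of the evaluation at a point of $\Gamma$, and rescale so that $L(1)=1$. The resulting functional is feasible for the moment relaxation, and $L(f)<f_{min}$.
\end{proof}

The next lemma reduces all optimality equations to first order ones.

\begin{lem}\label{lem:first}
Every optimality equation for $(S,d)$ is a finite sum
\[
T(x;f)=\sum_j\Phi_j(x,\nabla f(x))\,M_j,
\]
where each $M_j$ is a monomial in $f(x)$ and the $\partial^\alpha f(x)$ with $2\le|\alpha|\le d$, and where:
\begin{itemize}
\item[(a)] $\Phi_j(x,\xi)$ is a polynomial, homogeneous in $\xi$, and $\deg_\xi\Phi_j+\deg M_j$ is at most the $f$-degree of $T$;
\item[(b)] $\Phi_j(u,\nabla p(u))=0$ whenever $u$ minimizes some $p\in\R[x]_{\le d}$ on $S$.
\end{itemize}
\end{lem}
\begin{proof}
By Taylor's formula, the coefficients of $f$ are linear in the derivatives $\partial^\alpha f(x)$, $|\alpha|\le d$, with coefficients polynomial in $x$. So $T=\sum_M\Psi_M(x,\nabla f(x))M$, summed over distinct monomials $M$ of the stated kind.

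Suppose $u$ minimizes $p$. It also minimizes $\lambda p+\beta+\sigma$ for all $\lambda>0$, $\beta\in\R$, and SOS $\sigma\in\R[x]_{\le d}$ with $\sigma(u)=0$. Each monomial in $x-u$ of degree between $2$ and $d$ is a product of two monomials of degrees between $1$ and $d/2$. So the convex cone of the polynomials $\beta+\sigma$ spans $\{p'\in\R[x]_{\le d}:\nabla p'(u)=0\}$, and has interior points in this space. Therefore $\Psi_M(u,\lambda\nabla p(u))=0$ for all $M$ and all $\lambda>0$. Take as the $\Phi_j$ the homogeneous parts in $\xi$ of the $\Psi_M$.
\end{proof}

Now we turn to $S_k$. Consider the parabola
\[
\gamma(s)=(s\one/5,\,0,\,0,\,s^2),
\]
on which $t=s$. All the quadratics \eqref{q} vanish on it, and the Horn form satisfies
\begin{equation}\label{along}
f(\gamma(s))=s^2/5,\qquad \nabla f(\gamma(s))=(2s/5)\nabla t .
\end{equation}
So $\gamma(s)$ is not a minimizer for $s\ne0$. The following lemma is the main step. It shows that equations of low degree cannot detect this.

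\begin{lem}\label{lem:blind}
Let $\Phi(x,\xi)$ be a polynomial that is homogeneous of degree $\delta<2^k/3$ in $\xi$. Suppose $\Phi(u,\xi)=0$ whenever $u$ minimizes $\xi^Tx$ on $S_k$. Then $\Phi(\gamma(s),\nabla t)=0$ for all $s$.
\end{lem}
\begin{proof}
Put $K=2^{k-1}$ and $G=t(z^2+w^2)^K-z^{2K}$. Modulo $q_1,\ldots,q_{2k},q_+$ we have
\[
a_k\equiv(z^2+w^2)^K,\qquad b_k\equiv z^{2K},\qquad q_-\equiv4(ta_k-b_k)\equiv4G .
\]
So $G$ lies in the ideal generated by the quadratics \eqref{q}. Let $\iota(z,w,t)$ be the point with
\[
v=\tfrac t5\one+\tfrac z2(e_1-e_2)+\tfrac w2(e_3-e_4)
\]
and with $a,b,c$ determined by $q_1=\cdots=q_{2k}=q_+=0$. The map $\iota$ is polynomial, and $\iota(0,0,t)=\gamma(t)$.

Take $\ell>1$, $t=(1+\ell^2)^{-K}$, and a small $z\ne0$. Then $u=\iota(z,\ell z,t)$ satisfies $G(u)=0$. So all the quadratics \eqref{q} vanish at $u$. The other constraints are strict, so $u\in S_k$. By concavity, $u$ minimizes $\xi^Tx$ for every nonnegative combination $\xi$ of the gradients $\nabla q(u)$. Hence the polynomial $\Phi(u,\cdot)$ vanishes on their linear span, which contains $\nabla G(u)$. Using $t(1+\ell^2)^K=1$, we compute
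\[
\nabla G(u)=z(z^2+w^2)^{K-1}\zeta,\qquad
\zeta:=2Kt\ell\,(\nabla w-\ell\,\nabla z)+z(1+\ell^2)\nabla t .
\]
Here $\nabla z,\nabla w,\nabla t$ are constant vectors. Thus $\Phi(u,\zeta)=0$.

Now regard $z,\ell,t$ as independent variables, and write
\[
\Phi\big(\iota(z,\ell z,t),\zeta\big)=\sum_i H_i(\ell,t)\,z^i .
\]
We have shown that every $H_i$ vanishes at infinitely many points of the irreducible curve $t(1+\ell^2)^K=1$. So $H_i$ is divisible by $t(1+\ell^2)^K-1$, which has degree $2K$ in $\ell$.

In the first argument of $\Phi$, each factor $\ell$ comes with a factor $z$. The second argument has degree two in $\ell$. Hence
\[
\deg_\ell H_\delta\le\delta+2\delta<2K,
\]
and so $H_\delta=0$. At $\ell=0$ we have $\zeta=z\nabla t$, and the sum equals $z^\delta\Phi(\iota(z,0,t),\nabla t)$. Therefore $\Phi(\gamma(t),\nabla t)=H_\delta(0,t)=0$.
\end{proof}

\noindent{\it Proof of Theorem~\ref{thm:order}}\quad
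(i), (ii). First we show that $I^{(N)}$ vanishes on $\gamma$. Write $T\in\T$ as in Lemma~\ref{lem:first}, and let $\delta_j=\deg_\xi\Phi_j$. By \eqref{along},
\[
T(\gamma(s);f)=\sum_j(2s/5)^{\delta_j}\,\Phi_j(\gamma(s),\nabla t)\,M_j,
\]
where the $M_j$ are now polynomials in $s$. By Lemma~\ref{lem:blind}, the terms with $\delta_j<2^k/3$ are zero. In case (ii) there are no other terms. In case (i), it follows that $\varphi(\gamma(s))$ is divisible by $s^{\lceil2^k/3\rceil}$ for every $\varphi\in I^{(N)}$. Its degree is at most $4N<2^k/3$, so it is zero.

Next we choose $\Gamma$. Let $\varrho=z^2+w^2$ and
\[
\pi(v)=(v,\ \varrho\one,\ \varrho\one,\ t^2+7\varrho).
\]
If $v\ge0$ and $t\le\frac12$, then $\varrho\le\frac14$, and substitution shows that $\pi(v)\in S_k$. With indices modulo $5$, let $\Gamma$ be the union of the eleven arcs $\pi(s\omega)$, $0\le s\le\frac1{10}$, where $\omega$ is one of
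\[
\one/5,\qquad e_i+e_{i+1},\qquad e_{i-1}+2e_i+e_{i+1}.
\]
The first arc lies on $\gamma$. On the other ten $f=0$, so they consist of minimizers. Thus $I^{(N)}$ vanishes on $\Gamma$.

Suppose that on $\Gamma$ the form $f$ equals a sum of terms $g_\nu p^2$. These terms are nonnegative on $\Gamma$, so each vanishes on the ten arcs of minimizers. By \eqref{along}, some term $g_\nu p^2$ has order exactly two in $s$ along $\gamma$. Then $g_\nu$ has no factor from \eqref{q}. Apart from the factors $\frac12-t$ and $5-c$, which are positive on $\Gamma$, it is a squarefree monomial in $v$. As $p^2$ has even order, this monomial has degree two or zero.

If it is $v_iv_j$, then $p(0)\ne0$. Some vector $e_{l-1}+2e_l+e_{l+1}$ has positive entries at both $i$ and $j$. The term does not vanish on the corresponding arc, a contradiction.

If it is $1$, then $p\circ\pi$ vanishes along the five directions $e_i+e_{i+1}$, whose sum is $2\cdot\one$. So $p(\gamma(s))=O(s^2)$, and the term has order at least four. This is again a contradiction. Lemma~\ref{lem:gap} gives $f_N^{(1)}<0$.

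\smallskip
(iii). Let $\mathcal K_j$ be the cone generated by the elements of degree at most $j$ of the following two forms: a polynomial times an equation of \eqref{kkt}, and a square times a product of inequalities of \eqref{kkt}. Then $\mathcal K_i\mathcal K_j\subset\mathcal K_{i+j}$. We show that $f\in\mathcal K_6$.

Write $y=(a,b,c)$ and $\bar y=(\one/2,\one/2,4)$. Let $q$ range over the quadratics \eqref{q} and $5-c$. The polynomial $t^2-z^2-w^2$ has nonnegative coefficients in $v$, and $\frac14-t^2=(\frac12-t)(\frac12+t)$. So both lie in $\mathcal K_2$. Also
\[
q_+(v,\bar y)=3+2(\tfrac14-t^2)+(t-\tfrac12)^2,\qquad
q_-(v,\bar y)=1+2(\tfrac14-t^2)+(t+\tfrac12)^2 .
\]
It follows that $q(v,\bar y)-\frac14\in\mathcal K_2$ for every $q$. By concavity, there are SOS quadratics $\sigma_q$ with
\[
q(v,\bar y)+\sigma_q=q(x)+\nabla_yq(x)^T(\bar y-y).
\]
Multiply by $\mu_q$ and sum over $q$. The right side becomes a combination of degree three of the equations $\mu_qq=0$ and $\sum_q\mu_q\nabla_yq=0$. Hence $-\sum_q\mu_q\in\mathcal K_3$, and so $\pm\mu_q\in\mathcal K_3$ for each $q$. Every quadratic $p$ is a difference of SOS quadratics, so $p\mu_q\in\mathcal K_5$.

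Let $\mu_0$ be the multiplier of $\frac12-t$. Modulo the equations, in degree three,
\[
2f=v^T\nabla_vf\equiv-\mu_0t+\sum_q\mu_q\,v^T\nabla_vq .
\]
Multiplying by $\frac12-t$ and using $\mu_0(\frac12-t)=0$ gives $(1-2t)f\in\mathcal K_6$. By \eqref{parrilo}, $tf\in\mathcal K_3$. Thus $f\in\mathcal K_6$, and the SOS value is at least $0$. Strict feasibility gives a solution of \eqref{kkt} at every minimizer, so the moment value is at most $0$.
\qed

\bigskip
Theorem~\ref{thm:count} needs two more lemmas. The first is an elementary variant of the general position argument in Bass's cancellation theorem \cite{Bass}.

\begin{lem}\label{lem:frame}
Let $\dim S\le\kappa$. Let $C(x)$ be a $j\times(j+\kappa)$ polynomial matrix of rank $j$ at all but finitely many points of $S$. Then there is a $(j+\kappa)\times\kappa$ polynomial matrix $B(x)$ with $CB=0$ that has rank $\kappa$ at all but finitely many points of $S$.
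\end{lem}
\begin{proof}
We use induction on $j$, taking $B=I$ for $j=0$. Let $j\ge1$. Outside a finite set, the first row of $C$ defines a semialgebraic map from $S$ to $\R\mathrm P^{j+\kappa-1}$. Some fiber is finite or empty, since otherwise $\dim S\ge j+\kappa$. After a constant change of columns, the first row is therefore $(p^T,\beta)$, where $\beta$ is a scalar polynomial and the vector $p$ has finitely many zeros on $S$. Put
\[
B_1=\begin{bmatrix}\|p\|^2I+(\beta-1)pp^T\\ -\|p\|^2p^T\end{bmatrix}.
\]
Then $(p^T,\beta)B_1=0$. Where $p\ne0$ the matrix $B_1$ is injective, so its image is the kernel of the first row. Let $C'$ consist of the other rows. Then $C'B_1$ has rank $j-1$ outside a finite subset of $S$. Apply the induction hypothesis to it to get $B_2$, and take $B=B_1B_2$.
\end{proof}

\begin{lem}\label{lem:nine}
Let $f_{min}=0$ and $j\ge2$. Let $\pi$ be an analytic map from a neighborhood of $0\in\R^{j+1}$ to $\R^n$. Suppose that for every $\omega\in\{-1,0,1\}^j$, and some choice of sign, there is an analytic arc
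\[
\gamma_\omega(t)=\pi\big(\pm t(\omega,1)+O(t^2)\big)\in S,\qquad0\le t\le\epsilon,
\]
on which all $T(\cdot\,;f)$, $T\in\T$, vanish and $f=F_\omega t^6+O(t^7)$. Suppose also that
\begin{itemize}
\item[(a)] each $g_i$ is positive at $\pi(0)$ or vanishes identically on $\gamma_0$;
\item[(b)] $F_0>9F_\omega$ for the eight nonzero $\omega\in\{-1,0,1\}^2\times\{0\}^{j-2}$.
\end{itemize}
Then $f_N^{(1)}<0$ for every $N$ with $2N\ge\deg f$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:gap}, it suffices to rule out that $f$ is a sum of terms $g_\nu p^2$ on the union of the arcs. Given such a sum, discard the terms with $g_\nu(\pi(0))=0$. By (a), what remains equals $f$ on $\gamma_0$, and is at most $f$ on the other arcs.

Each remaining $p$ is $O(t^3)$ on every arc. No nonzero form of degree at most two vanishes at all the points $(\omega,1)$. So the Taylor series of $p\circ\pi$ has no terms of degree below three. Multiply its cubic part by $\sqrt{g_\nu(\pi(0))}$, and collect these cubic forms in a vector $Q$. Then
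\[
\|Q(0,1)\|^2=F_0,\qquad\|Q(\omega,1)\|^2\le F_\omega .
\]
Take the second difference in $\omega_1$ of the second difference in $\omega_2$. This operator annihilates cubics. It has weight $4$ at $\omega=0$, and the absolute values of its other eight weights add up to $12$. Hence $4\sqrt{F_0}\le12\max\sqrt{F_\omega}$, with the maximum over those eight points. This contradicts (b).
\end{proof}

\noindent{\it Proof of Theorem~\ref{thm:count}}\quad
(i). By nonsingularity, $\dim S=\kappa$, and the matrix
\[
C(x)=\begin{bmatrix}\nabla h(x)^T&0\\ \nabla g(x)^T&\mathrm{diag}\,g(x)\end{bmatrix}
\]
(the transpose of the one used in \cite{NieLME}) has full row rank $m_1+m_2$ on $S$. Partition $S$ into manifolds according to the set of active constraints. For $u\in S$, the projection of $\ker C(u)$ to the first $n$ coordinates is the tangent space of the manifold containing $u$.

Let $X_1,\ldots,X_\kappa$ be the projections of the columns of the matrix $B$ from Lemma~\ref{lem:frame}. They always lie in this tangent space, so the $X_i^T\nabla f$ vanish at minimizers. They span it outside a finite set. So all but finitely many solutions in $S$ are critical points of $f$ on one of the manifolds. By Sard's theorem, Lemma~\ref{lem:finite} applies.

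\smallskip
(ii). In Lemma~\ref{lem:first}, any $\Phi_j$ of degree zero in $\xi$ vanishes on $S$, as we see by taking $p=0$. So each member of $\T$ agrees on $S$ with $X^T\nabla f$ for some polynomial vector field $X$.

The set $S^\circ=\{x\in S: g_j(x)>0\ \forall j\}$ is a nonempty analytic manifold of dimension $\kappa$. If $\xi$ is normal to it at $u$, then $u$ minimizes $\xi^T(x-u)+\lambda\|x-u\|^2$ on $S$ for large $\lambda$. By Lemma~\ref{lem:first}(b), the fields $X$ are therefore tangent to $S^\circ$. Choose $u\in S^\circ$ where their rank is maximal. Near $u$ they lie in an analytic field $E$ of tangent hyperplanes of $S^\circ$.

Take affine coordinates $(v,t,w)\in\R^{\kappa-1}\times\R\times\R^{m_1}$ centered at $u$, in which the tangent space at $u$ is $\{w=0\}$ and $E_u=\{t=0,w=0\}$. Near $u$, the set $S$ is a graph $\pi(v,t)=(v,t,w(v,t))$, where $w$ vanishes to second order. In this chart, $E$ is spanned by fields
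\[
Y_i=\partial_{v_i}+c_i(v,t)\,\partial_t,\qquad c_i(0)=0,\qquad 1\le i\le\kappa-1 .
\]
With $R$ the Robinson form \eqref{rob}, define
\[
F(v,t)=R(v_1,v_2,t)+2\sum_{i=1}^{\kappa-1}v_i^2(v_i^2-t^2)^2+\frac{t^6}9,\qquad f=F(v,t)+\|w\|^6 .
\]
The form $F$ is positive definite. So $u$ is the unique minimizer of $f$, and $f_{min}=0$.

Every $\omega\in\{-1,0,1\}^{\kappa-1}$ is a critical point of $F(\cdot,1)$. At $\omega$, the Hessian of $R(v_1,v_2,1)$ is $\succeq-2I$, and that of the middle term is $\succeq4I$. So these critical points are nondegenerate. The functions
\[
t^{-5}\,\big(Y_i(f\circ\pi)\big)(tv,t)
\]
are analytic in $(v,t)$ and equal $\partial_{v_i}F(v,1)$ at $t=0$. By the implicit function theorem, all $Y_i(f\circ\pi)$ vanish along an analytic arc $t(\omega,1)+O(t^2)$. The members of $\T$ vanish on its image $\gamma_\omega$ under $\pi$. We have $F_0=10/9$, and $F_\omega=1/9$ at the eight points in Lemma~\ref{lem:nine}(b). That lemma completes the proof.
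\qed

\section{Some variations}\label{sec:var}

\subsection{Constant combinations of minors}

Let $S=\{h=0\}$. The equations of \cite{Nie} are then the $2n-3$ sums
\begin{equation}\label{bv}
\sum_{i<j,\ i+j=l}\big(\partial_ih\,\partial_jf-\partial_jh\,\partial_if\big),\qquad3\le l\le2n-1 .
\end{equation}
A general constant combination of these minors is $\nabla h^TA\nabla f$, with $A$ real and skew symmetric. Since only real points matter, the bound of \cite{BS} does not show that $2n-3$ combinations are needed. We use immersions of projective spaces instead, as is done for phase retrieval in \cite{WX}.

\begin{theorem}\label{thm:minors}
Let $n\ge4$, let $A_1,\ldots,A_r$ be real skew symmetric $n\times n$ matrices, and let $\T=\{\nabla h^TA_i\nabla f\}$. The following are equivalent.
\begin{itemize}
\item[(a)] $\T$ is exact whenever $\{h=0\}$ is nonsingular and $f$ attains its minimum on it.
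\item[(b)] For $h=\|x\|^2-1$, $\T$ is exact for every sextic form $f$.
\item[(c)] No linearly independent $u,v\in\R^n$ satisfy $u^TA_iv=0$ for all $i$.
\end{itemize}
The least $r$ for which such matrices exist, denoted $r(n)$, satisfies
\[
2n-6\log_2n\le r(n)\le2n-3 .
\]
Moreover, $r(n)=2n-3$ if $n=2^s+1$, and $r(n)\le2n-5$ if $n$ is even.
\end{theorem}
\begin{proof}
Under (c), the real solutions in $S$ are the critical points of $f$ on $S$. So (a) follows from Lemma~\ref{lem:finite}. Clearly (a) implies (b).

Suppose (c) fails. In suitable orthonormal coordinates, all the forms $A_i$ vanish on the plane spanned by $e_3,e_4$. Take
\[
f=R(x_1,x_2,x_3),\qquad \pi(y)=\big(y,\sqrt{1-\|y\|^2},0,\ldots,0\big)\quad(y\in\R^3),
\]
and $\gamma_\omega(t)=\pi(t\omega,t)$ for $\omega\in\{-1,0,1\}^2$. For $\omega\ne0$ these arcs consist of minimizers. On $\gamma_0$ we have $f=t^6$, and both $\nabla h$ and $\nabla f$ lie in the plane. By Lemma~\ref{lem:nine}, (b) fails.

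The forms in \eqref{bv} satisfy (c), even over $\C$ \cite{BV}. For even $n$, identify $\R^n$ with $\C^{n/2}$. Take the real and imaginary parts of the $n-3$ forms \eqref{bv} on $\C^{n/2}$, and the imaginary part of the Hermitian product. If these $2n-5$ forms vanish at $(u,v)$ with $u\ne0$, then $v$ is a complex multiple of $u$, and the multiple is real. So (c) holds.

For the lower bounds, assume (c). The vector fields $x\mapsto A_ix$ span the tangent space of the sphere at every point. They are odd, so they descend to $\R\mathrm P^{n-1}$. Thus $T\R\mathrm P^{n-1}\oplus\mathcal N$ is trivial for a bundle $\mathcal N$ of rank $r-n+1$. The total Stiefel--Whitney class of $\mathcal N$ is $(1+\tau)^{-n}\in\mathbb F_2[\tau]/(\tau^n)$. For $n=2^s+1$ this equals $1+\tau+\cdots+\tau^{n-2}$. Hence $r-n+1\ge n-2$, that is, $r\ge2n-3$.

For general $n$, Hirsch's theorem gives an immersion of $\R\mathrm P^{n-1}$ in $\R^{r+1}$. Let $l=\lfloor\log_2n\rfloor$ and $j=\lceil n/2\rceil-l$. If $j\le0$, the claimed bound is negative. Otherwise $j<2^l$, so $j$ has $\alpha(j)\le l$ binary ones, and $2(j+\alpha(j)-1)\le n-1$. Davis's theorem gives $r+1>4j-2\alpha(j)\ge2n-6l$.
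\end{proof}

\subsection{Equations of unrestricted degree}

The next statement shows that Theorem~\ref{thm:order}(i) bounds an order that is finite for suitable $\T$. It is a single relaxation version of the idea of stratifying $S$ that is used in \cite{AM,MM}.

\begin{theorem}\label{thm:finite}
For every $S$, there are finitely many optimality equations $\Phi_j(x,\nabla f(x))$ that are exact for every $f$ attaining its minimum on $S$.
\end{theorem}
\begin{proof}
By induction on the dimension, partition $S$ into finitely many smooth semialgebraic manifolds, each contained in the smooth locus of an irreducible complex variety $V_i$ of the same dimension. Let $\Lambda_i$ be the conormal variety of $V_i$. This is the closure of the set of pairs $(x,\xi)$ where $x$ is a smooth point of $V_i$ and $\xi$ annihilates the tangent space at $x$.

Let the $\Phi_j$ be real polynomials defining the real points of $\bigcup_i\Lambda_i$. A minimizer $u$ is critical on its manifold, so $\Phi_j(u,\nabla f(u))=0$. Conversely, by Whitney's theorem, every solution is a critical point of $f$ on one of finitely many smooth strata of the $V_i$. So $f$ takes finitely many values on the solutions, and Lemma~\ref{lem:finite} applies.
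\end{proof}

\section{Examples}\label{sec:ex}

First, we show that no fixed $f$-degree is enough, even for concentric ellipsoids in $\R^3$.

\begin{exm}
Let $\delta\ge1$, $m=(\delta+1)^2$ and $0<s_1<\cdots<s_m\le1$. Consider
\[
\min_{x\in\R^3}\ R(x_1-1,x_2,x_3)\quad\text{s.t.}\quad
g_j=1-\|x\|^2+x_3(s_jx_1+s_j^{2\delta+1}x_2)\ge0,\quad1\le j\le m .
\]
We claim that $f_N^{(1)}<f_{min}=0$ for all $N\ge3$, for every family of optimality equations for $(S,6)$ of $f$-degree at most $\delta$. In particular, four ellipsoids defeat all equations linear in $f$.

Write $x=(\rho\cos\theta,\rho\sin\theta,z)$ and $w=(\rho^2+z^2-1)/\rho$. Then $(\theta,z,w)$ are analytic coordinates near the circle $\rho=1$, $z=0$, and
\[
g_j=\rho\,(z\ell_j(\theta)-w),\qquad\ell_j=s_j\cos\theta+s_j^{2\delta+1}\sin\theta .
\]
The points $(s_j,s_j^{2\delta+1})$ lie on a strictly convex curve. So each $\ell_j$ is the unique smallest one for some $\theta$, and $S$ contains an open piece of each ellipsoid $\{g_j=0\}$. That piece consists of minimizers of $g_j$. Let $\Phi$ be one of the polynomials from Lemma~\ref{lem:first}, of degree $\delta'\le\delta$ in $\xi$. By analytic continuation, $\Phi(x,\nabla g_j(x))=0$ on the whole ellipsoid.

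There $dg_j$ is proportional to $z\ell_j'\,d\theta+\ell_j\,dz-dw$. In the new coordinates write
\[
\Phi=\sum_{a+b\le\delta'}c_{ab}(\theta,z,w)\,\xi_\theta^a\,\xi_z^b\,(-\xi_w)^{\delta'-a-b}.
\]
Then $\sum c_{ab}(\theta,z,z\ell_j)\,z^a(\ell_j')^a\ell_j^b=0$ for every $j$. For $i\le\delta'$, the coefficient of $z^i$ is $P_i(\ell_j,\ell_j')$, where $P_i$ depends on $\theta$ but not on $j$. It is a combination of the $m$ monomials $(\ell')^a\ell^b$ with $a\le\delta$ and $b\le2(\delta-a)$.

At $\theta=0$, these monomials take the values $s_j^{(2\delta+1)a+b}$, and the exponents are distinct. By Descartes' rule of signs, this $m\times m$ matrix is invertible. So $P_i=0$ for all $\theta$ near $0$. The coefficient of $(\ell')^i\ell^b$ in $P_i$ is $c_{ib}(\theta,0,0)$. Thus all the equations vanish on $\gamma_0(t)=(\cos t,\sin t,0)$ for small $t$.

Now let $\pi(y)=(1-y_2,y_3,y_1)$, so that $f\circ\pi=R$ and $\gamma_0(t)=\pi(te_3+O(t^2))$. For nonzero $\omega\in\{-1,0,1\}^2$, choose the sign for which $\pm\omega$ is one of $(1,0)$, $(1,1)$, $(0,1)$, $(-1,1)$. The linear part of $g_j\circ\pi$ is $s_jy_1+2y_2$, which is positive at these four vectors. So the arcs $\pi(\pm t(\omega,1))$ lie in $S$ for small $t\ge0$, and they consist of minimizers. Lemma~\ref{lem:nine} applies with $F_0=1$.
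\qed
\end{exm}

Second, we compare Theorems~\ref{thm:count} and \ref{thm:minors}.

\begin{exm}
On the unit sphere in $\R^n$, the fields
\[
X_i=(1-x_n)e_i+x_i(e_n-x),\qquad1\le i\le n-1,
\]
are tangent, and they are independent except at $e_n$. So the $n-1$ equations $X_i^T\nabla f$ are exact for every $f$. Their degree is at most $\deg f+1$. For $n=9$, this gives $8$ equations, and no $7$ equations linear in $f$ suffice. Constant combinations of minors have degree at most $\deg f$, but all $15$ are needed.
\qed
\end{exm}

\section{Some conclusions and discussions}\label{sec:con}

On singular sets, exactness can always be reached by optimality equations in the original variables. The required order and $f$-degree, however, can both be exponential in $n$, even for a strictly feasible convex set defined by quadratics. On nonsingular sets of dimension at least three, the number of equations linear in $f$ that is needed equals the dimension.

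The gap in Theorem~\ref{thm:order} can be closed by new variables alone. The certificate for (iii) is linear in $\mu$. Substituting $\mu_j=\lambda_j^2$ gives a relaxation in $(x,\lambda)$ that adds only equations and is exact at order $4$.

Theorem~\ref{thm:order} does not cover added inequalities, or methods that split $S$ into several problems. Nor does it cover equations computed from $f$ in a nonpolynomial way. Some restriction of this last kind is unavoidable, since the equation $f-f_{min}=0$ is trivially exact. Also, $S_k$ is singular along $\gamma$. So we obtain no lower bound on the order in Nie's theorem under his nonsingularity assumption.

Both hypotheses of Theorem~\ref{thm:count}(ii) are needed. The sum of the squares of the equations in (i) is a single equation of $f$-degree two, and it is exact by Lemma~\ref{lem:finite}. On the two dimensional sphere no equation is needed at all \cite{Sch06}. Part (i) concerns only the number of equations: the degrees produced by Lemma~\ref{lem:frame} can be exponential in $m_1+m_2$.

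\appendix
\section{Some known facts}

With indices modulo $5$, the Horn form \eqref{horn} satisfies Parrilo's identity \cite{Par}
\begin{equation}\label{parrilo}
tf=\sum_iv_i(v_i-v_{i+1}+v_{i+2}+v_{i+3}-v_{i+4})^2+4\sum_iv_iv_{i+1}v_{i+3}.
\end{equation}
The Robinson form
\begin{equation}\label{rob}
R(y)=y_1^6+y_2^6+y_3^6-\sum_{i\ne j}y_i^4y_j^2+3y_1^2y_2^2y_3^2
\end{equation}
is nonnegative \cite{Rez}. It vanishes at $(\omega,1)$ for the eight nonzero $\omega\in\{-1,0,1\}^2$, and $R(y_1,y_2,1)=1-y_1^2-y_2^2+\cdots$, where the omitted terms have degree at least four.

We also use the following theorems.

\medskip\noindent{\bf Positivstellensatz} \cite{BCR}. If $p$ vanishes on a basic closed semialgebraic set, then for some $j\ge1$ the polynomial $-p^{2j}$ lies in the sum of the ideal of its equations and the preordering of its inequalities.

\medskip\noindent{\bf Sard's theorem} (see \cite{BCR}). A polynomial has finitely many critical values on a smooth semialgebraic manifold. The same holds on a smooth locally closed complex variety.

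\medskip\noindent{\bf Whitney's theorem} \cite{Whi1}. A complex algebraic variety has a finite partition into smooth locally closed subvarieties such that, for each $(x,\xi)$ in its conormal variety, $\xi$ annihilates the tangent space of the part containing $x$. This is a consequence of Whitney's condition (a).

\medskip\noindent{\bf Hirsch's theorem} \cite{Hir}. If the tangent bundle of a manifold $M$ embeds in the trivial bundle of rank $r>\dim M$, then $M$ immerses in $\R^r$.

\medskip\noindent{\bf Davis's theorem} \cite{Dav}. Let $j\ge1$ have $\alpha(j)$ ones in its binary expansion. Then $\R\mathrm P^{2(j+\alpha(j)-1)}$ does not immerse in $\R^{4j-2\alpha(j)}$.

\begin{thebibliography}{99}
\bibitem{AM} M. Abril Bucero and B. Mourrain. Exact relaxation for polynomial optimization on semi-algebraic sets. arXiv:1307.6426.
\bibitem{Bass} H. Bass. K-theory and stable algebra. \emph{Publ. Math. IH\'ES} 22 (1964).
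\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BS} W. Bruns and R. Schw\"anzl. The number of equations defining a determinantal variety. \emph{Bull. London Math. Soc.} 22 (1990).
\bibitem{BV} W. Bruns and U. Vetter. \emph{Determinantal Rings}. Lecture Notes in Math. 1327, Springer, 1988.
\bibitem{Dav} D. M. Davis. A strong non-immersion theorem for real projective spaces. \emph{Ann. of Math.} 120 (1984).
\bibitem{DNP} J. Demmel, J. Nie and V. Powers. Representations of positive polynomials on noncompact semialgebraic sets via KKT ideals. \emph{J. Pure Appl. Algebra} 209 (2007).
\bibitem{GV} D. Grigoriev and N. Vorobjov. Complexity of Null- and Positivstellensatz proofs. \emph{Ann. Pure Appl. Logic} 113 (2002).
\bibitem{GWZ} F. Guo, L. Wang and G. Zhou. Minimizing rational functions by exact Jacobian SDP relaxation applicable to finite singularities. arXiv:1205.6442.
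\bibitem{HN} M. Hall and M. Newman. Copositive and completely positive quadratic forms. \emph{Proc. Cambridge Philos. Soc.} 59 (1963).
\bibitem{Hir} M. W. Hirsch. Immersions of manifolds. \emph{Trans. Amer. Math. Soc.} 93 (1959).
\bibitem{Las} J. B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11 (2001).
\bibitem{LV} M. Laurent and L. F. Vargas. Finite convergence of sum-of-squares hierarchies for the stability number of a graph. \emph{SIAM J. Optim.} 32 (2022).
\bibitem{Mai} N. H. A. Mai. Complexity for exact polynomial optimization strengthened with Fritz John conditions. arXiv:2205.11797.
\bibitem{MM} N. H. A. Mai and V. Magron. Sums of squares representations on singular loci. arXiv:2303.05081.
\bibitem{Nie} J. Nie. An exact Jacobian SDP relaxation for polynomial optimization. arXiv:1006.2418, June 2010.
\bibitem{NieRV} J. Nie. Polynomial optimization with real varieties. \emph{SIAM J. Optim.} 23 (2013).
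\bibitem{NieLME} J. Nie. Tight relaxations for polynomial optimization and Lagrange multiplier expressions. arXiv:1701.01549.
\bibitem{NDS} J. Nie, J. Demmel and B. Sturmfels. Minimizing polynomials via sum of squares over the gradient ideal. \emph{Math. Program.} 106 (2006).
\bibitem{Par} P. A. Parrilo. \emph{Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization}. Ph.D. thesis, Caltech, 2000.
\bibitem{Rez} B. Reznick. Some concrete aspects of Hilbert's 17th problem. \emph{Contemp. Math.} 253 (2000).
\bibitem{Sai} K. Saito. Theory of logarithmic differential forms and logarithmic vector fields. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.} 27 (1980).
\bibitem{Sch00} C. Scheiderer. Sums of squares of regular functions on real algebraic varieties. \emph{Trans. Amer. Math. Soc.} 352 (2000).
\bibitem{Sch06} C. Scheiderer. Sums of squares on real algebraic surfaces. \emph{Manuscripta Math.} 119 (2006).
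\bibitem{WX} Y. Wang and Z. Xu. Generalized phase retrieval: measurement number, matrix recovery and beyond. \emph{Appl. Comput. Harmon. Anal.} 47 (2019).
\bibitem{Whi1} H. Whitney. Tangents to an analytic variety. \emph{Ann. of Math.} 81 (1965).
\bibitem{Whi2} H. Whitney. Local properties of analytic varieties. In \emph{Differential and Combinatorial Topology}, Princeton Univ. Press, 1965.
\end{thebibliography}

\end{document}
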